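# Regression Through Singularities: Sparse and Robust Least Squares on Every Totally Unimodular Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for sparse regression, for regression with corrupted labels, and for certifying robustness to sample removals share a weakness. Their guarantees degrade when a few columns are nearly dependent, or when a few removals leave the design nearly singular. For general designs, such singularities are believed to cause computational hardness.

We show that they cost only polylogarithmic factors when the design is totally unimodular. This class includes any two one-hot encoded features, pairwise comparisons on any graph, and interval indicators. On every such design, a polynomial-time estimator matches the oracle inequality of best subset selection up to a polylogarithmic factor, with no restricted eigenvalue condition. When such a design serves as the controls of a Gaussian regression, we can also approximate the uncorrupted least squares fit after adversarial label changes, and bound the worst-case effect of $k$ removals to within a polylogarithmic factor.

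All three results follow from one structural theorem: the kernel of every totally unimodular matrix has a frame in which each coordinate touches vectors of only polylogarithmic total weight. Under a conjecture about sparse PCA, the guarantee for removals fails for three one-hot encoded features.

## 1 Introduction

Consider an ordinary least squares (OLS) regression of labels $Y\in\mathbb R^n$ on covariates $X\in\mathbb R^{n\times d}$ and a matrix $W$ of controls. Let $\beta\in\mathbb R^d$ be the fitted coefficients of $X$. We ask:

> *Can we efficiently control what $k$ samples do to the fit, even when removing them makes the design singular?*

Removing a sample has the same effect as adding its indicator vector to the regression. So the question concerns the spans of $k$ columns from a dictionary, and it connects three problems.

**Problem 1 (Sparse Regression).** Given $X\in\mathbb R^{n\times p}$ and $Y=f_0+\epsilon$, estimate $f_0$ nearly as well as the best combination of $k$ columns of $X$ does.

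**Problem 2 (Corrupted Labels).** An adversary sees $W,X,Y$ and replaces $k$ labels. Given a direction $e$, estimate the value of $\langle e,\beta\rangle$ on the original data.

**Problem 3 (Robustness Auditing [BGM20, RH24]).** Compute bounds $L_k\le\Delta_k(e)\le U_k$ on
$$\Delta_k(e)=\max_{|S|\ge n-k}\langle e,\beta-\beta_S\rangle,$$
where $\beta_S$ is the fit on the samples in $S$. We set $\Delta_k(e)=\infty$ if some $\beta_S$ is not unique.

**Intractability and conditioning.** Exhaustive search solves Problem 1 on every design, with total squared error $O(\sigma^2k\log p)$ when $f_0$ is $k$-sparse [FG94]. The Lasso attains this *fast rate* under a restricted eigenvalue condition [BRT09]. There is evidence that no efficient algorithm attains it in general [ZWJ14, KKMR24, BDT24].

Auditing meets the same obstacle. The ACRE algorithm of Rubinstein and Hopkins [RH24] needs the design to stay nonsingular under removals. Their OHARE algorithm tolerates the singularities of one categorical feature, and is provably tight when all categories are polynomially large. They point out that small categories in several features are outside its scope.

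**Totally unimodular designs.** A matrix is *totally unimodular* (TU) if every square submatrix has determinant $0$ or $\pm1$. We call $DA$ a *weighted TU design* if $A$ is TU and $D$ is a positive diagonal matrix whose entries differ by at most a $\mathrm{poly}(n)$ factor. Examples include:

- any two one-hot encoded features, such as unit and time effects in an unbalanced panel, or worker and firm effects;
- pairwise differences on any graph, as in ranking and repeat-sales price indices;
- indicators of intervals, as in change-point models;
- signed indicators of paths in a tree.

Two-way designs alone encode all bipartite graphs. A few removals can disconnect such a graph in exponentially many ways.

### 1.1 Our Contributions

We present an estimator, TULIP (**T**otally **U**nimodular **L**asso w**I**th **P**reconditioning), which attains the fast rate on this whole class.

**Theorem 1.1 (Fast rates on every TU design).** Let $X\in\mathbb R^{n\times p}$ be a weighted TU design. Let $Y=f_0+\epsilon$, where $f_0$ is arbitrary and $\epsilon$ has independent centered $\sigma$-subgaussian entries. Given $\sigma$ and $\delta$, TULIP computes in polynomial time a vector $\hat b$ such that, with probability $1-\delta$,
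$$\|X\hat b-f_0\|^2\le\min_{b\in\mathbb R^p}\Big\{\|Xb-f_0\|^2+O\big(\sigma^2\|b\|_0\log^{11}(np)\log(np/\delta)\big)\Big\}.$$

The columns may be nearly or exactly dependent, and the coefficients may be arbitrarily large. The output $\hat b$ need not be sparse.

**Robustness with TU controls.** Now let $W$ be any weighted TU design, and let $N=n-\operatorname{rank}W$. In the *Gaussian model*,
$$X=W\Gamma+X^\circ,\qquad Y=W\alpha+X\beta_{\rm gt}+\epsilon .$$
The rows of $X^\circ$ are iid centered Gaussians with an unknown invertible covariance, $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of them, and $\Gamma,\alpha,\beta_{\rm gt}$ are arbitrary. Fix $e\ne0$, and let $\mathrm{se}$ be the standard error of $\langle e,\beta\rangle$ given $X$. The next two theorems assume $N\ge d\,\mathrm{polylog}(n)$ and share a threshold $k_{\rm threshold}=\tilde\Theta(N/\sqrt d)$.

**Theorem 1.2 (Corrupted labels).** There is a polynomial-time algorithm, given $\sigma$, for which the following holds with very high probability in the Gaussian model. For every $k\le k_{\rm threshold}$ and every replacement of $k$ labels, its output satisfies
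$$|\langle e,\hat\beta-\beta\rangle|=\tilde O(k/\sqrt N)\cdot\mathrm{se}.$$

Thus up to $\sqrt N/\mathrm{polylog}(n)$ corruptions cause no asymptotic loss of efficiency relative to OLS on the clean data.

**Theorem 1.3 (Auditing).** There is a polynomial-time algorithm whose bounds $L_k\le\Delta_k(e)\le U_k$ are valid for all $X,Y$. In the Gaussian model, with very high probability, both bounds are $\tilde\Theta(k/\sqrt N)\cdot\mathrm{se}$ for all $k\le k_{\rm threshold}$.

Neither theorem assumes anything about category sizes, connectivity or leverage, and $N$ may be far smaller than $n$.

**The structural theorem.** Given *resistances* $r_1,\dots,r_n>0$, equip $\mathbb R^n$ with the inner product $\sum_ir_i\psi_i\psi'_i$.

**Definition 1 (Local frame).** A *frame* for a subspace $Z\subseteq\mathbb R^n$ is a finite list of pairs $(g_j,\phi_j)\in Z\times Z$ such that, for all $f\in Z$,
$$f=\sum_j\langle g_j,f\rangle\phi_j,\qquad\sum_j\langle\phi_j,f\rangle^2\le\|f\|^2 .$$
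The *load* of coordinate $i$ is $\sum_{j:\,\phi_j(i)\ne0}\|g_j\|^2$. The frame is *$\tau$-local* if every load is at most $\tau$.

The ideal example is an orthonormal basis in which each coordinate lies in the support of at most $\tau$ vectors, like the Haar basis.

**Theorem 1.4 (Local frames exist).** Let $A$ be a TU matrix with $n$ columns, and let $\rho=\max r_i/\min r_i$. Then $\ker A$ has an $O(\log^{11}(n\rho))$-local frame, computable in time polynomial in the size of $A$ and $\log\rho$.

**A barrier at three features.** Three one-hot encodings need not be TU, and they can simulate general designs.

**Theorem 1.5 (Informal, see Appendix A).** Assume that negative-spike sparse PCA is hard. Then for controls made of three one-hot encoded features, no polynomial-time auditor achieves the upper bound of Theorem 1.3, even up to a factor $n^c$ for some fixed $c>0$.

**Limitations.** The exponents in our running times and logarithmic factors are large, and we make no claim of practicality. Where the tightness theorems of [RH24] apply, they give a ratio of $1+o(1)$ and allow non-Gaussian covariates.

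### 1.2 Prior Work and Future Directions

**Prior work on regression.** The closest precedent for Theorem 1.1 is due to Kelner, Koehler, Meka and Rohatgi [KKMR21]. They precondition the Lasso for Gaussian covariates whose dependency graph has small treewidth, and show that preconditioning fails in general. We take from them the idea of a preconditioner that preserves sparsity. Our designs have unbounded treewidth. Fan and Guan [FG18] obtain a fast rate for denoising piecewise constant signals on any graph, using minimum cuts. Dalalyan and Thompson [DT19] treat corrupted labels by $\ell_1$ penalization under conditioning assumptions. To our knowledge, no fast rate was known for all TU designs.

Auditing was introduced in [BGM20] and developed in [MR22, FH23, RH24]. We use the split into first-order and higher-order effects from [RH24]. Halkiewicz [Hal26] uses the cycle space of a two-way design for exact inference.

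**Prior work on graphs.** Graphs and regular matroids have cycle bases of logarithmic congestion [Kna26]. That result concerns linear independence, whereas we also need Euclidean stability. Passing from average to maximum congestion is a step we share with [Kna26, LPS26]. Our vertex elimination follows the proof by Schild, Rao and Srivastava that electrical flows are localized [SRS18]. The flows in Section 4.3 are discrete Whitney forms. Recursing on a central piece of Seymour's decomposition appears in [AF22].

**Future directions.** It would be useful to reduce the exponents enough for an implementation. It is also natural to ask whether Theorem 1.4 extends to matrices with bounded subdeterminants, and whether $\hat b$ can be made sparse.

### 1.3 Organization of this Paper

Section 2 fixes notation. Section 3 derives Theorems 1.1–1.3 from Theorem 1.4. Section 4 constructs local frames for graphs and contains the main new argument. Section 5 extends them to all TU matrices. Appendix A proves Theorem 1.5.

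## 2 Preliminaries

The notation $\tilde O,\tilde\Theta$ hides $\mathrm{polylog}(n)$ factors. *Very high probability* means probability $1-n^{-\omega(1)}$. Running times count arithmetic operations on reals, with eigendecompositions and convex quadratic programs solved exactly.

Taking adjoints in Definition 1 gives $f=\sum_j\langle\phi_j,f\rangle g_j$. We discard pairs with $g_j=0$. The following operations are immediate from the definition.

- **Union.** Frames for mutually orthogonal subspaces together form a frame for their sum. Loads add.
- **Averaging.** Take $t$ frames for $Z$ and divide all their vectors by $\sqrt t$. The result is a frame whose loads are the average loads.
- **Transfer.** Let $\Theta:Z'\to Z$ and $\Theta':Z\to Z'$ be linear, with $\Theta\Theta'=I$, $\|\Theta\|\le K$ and $\|\Theta'\|\le K'$. A frame $(g_j,\phi_j)$ for $Z'$ gives the frame $(K\Theta'^*g_j,\ \Theta\phi_j/K)$ for $Z$. Each $\|g_j\|$ grows by a factor of at most $KK'$.

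## 3 TULIP: Regression from a Local Frame

In this section norms are Euclidean, and $\tau$ is the locality given by Theorem 1.4. For a set $J$ of frame indices, define
$$\|f\|_J=\sum_{j\in J}\|g_j\|\,|\langle\phi_j,f\rangle|,\qquad\|y\|_*=\max_j\frac{|\langle g_j,y\rangle|}{\|g_j\|}.$$
Write $\|f\|_\Phi$ when $J$ contains all indices. Expanding $f$ in the frame and applying Cauchy–Schwarz give, respectively,
$$|\langle y,f\rangle|\le\|y\|_*\|f\|_\Phi,\qquad\|f\|_J\le\Big(\sum_{j\in J}\|g_j\|^2\Big)^{1/2}\|f\|.\tag{1}$$
If $\langle\phi_j,f\rangle=0$ for all $j\notin J$, the triangle inequality gives
$$\|f\|_\Phi-\|f+h\|_\Phi\le\|h\|_J-\|h\|_{J^c}.\tag{2}$$

### 3.1 Proof of Theorem 1.1

Write $X=DA$, scaling so that the largest entry of $D$ is $1$. The space $Z'=\{(u,A^\top u):u\in\mathbb R^n\}$ is the kernel of the TU matrix $[A^\top\ {-I}]$. Give its first $n$ coordinates resistances $D_{ii}^{-2}$, and its last $p$ coordinates resistance $1/(np)$.

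The map $(u,A^\top u)\mapsto D^{-1}u$ has norm at most $1$, and its inverse has norm at most $\sqrt2$. Also $\langle D^{-1}u,X_a\rangle=(A^\top u)_a$ for each column $X_a$. Transfer therefore gives a frame for $\mathbb R^n$ with
$$\sum_{j:\,\langle\phi_j,X_a\rangle\ne0}\|g_j\|^2\le2\tau\quad\text{for every column }X_a .$$

> **Algorithm 1 (TULIP).**
> 1. Compute this frame, and let $q$ be its size.
> 2. Set $\lambda=\sigma\sqrt{2\ln(2q/\delta)}$.
> 3. Return a minimizer $\hat b$ of $\tfrac12\|Y-Xb\|^2+\lambda\|Xb\|_\Phi$.

The rest is the standard argument for sharp oracle inequalities [KLT11]. By a union bound, $\|\epsilon\|_*\le\lambda$ with probability $1-\delta$.

Fix a $k$-sparse $b$ and let $h=X\hat b-Xb$. Let $J$ contain the indices $j$ for which $\phi_j$ is not orthogonal to some column in the support of $b$. The objective is $1$-strongly convex in $Xb$, so
$$\|X\hat b-f_0\|^2+\|h\|^2\le\|Xb-f_0\|^2+2\langle\epsilon,h\rangle+2\lambda\big(\|Xb\|_\Phi-\|X\hat b\|_\Phi\big).$$
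By (1) and (2), the last two terms total at most
$$4\lambda\|h\|_J\le4\lambda\sqrt{2\tau k}\,\|h\|\le\|h\|^2+8\lambda^2\tau k .$$
Cancelling $\|h\|^2$ proves the theorem. ∎

### 3.2 Separating First Order and Higher Order Effects

Let $W=DA$ and $Z=\ker W^\top$. The map $u\mapsto D^{-1}u$ is a support-preserving isometry onto $Z$ from $\ker A^\top$ with resistances $D_{ii}^{-2}$. So $Z$ has a $\tau$-local frame that depends only on $W$.

Let $M$ be the orthogonal projection onto $Z$, and set
$$\Sigma=X^\top MX,\qquad H=MX\Sigma^{-1}X^\top M,\qquad z=MX\Sigma^{-1}e,\qquad R=(M-H)Y .$$
Then $\beta=\Sigma^{-1}X^\top MY$ and $\mathrm{se}=\sigma\|z\|$. Define
$$\mu=\max_{j,j'}\frac{|\langle g_j,(H-\frac dNM)g_{j'}\rangle|}{\|g_j\|\|g_{j'}\|}.$$
Expanding $h\in Z$ in the frame gives
$$\langle h,Hh\rangle\le\tfrac dN\|h\|^2+\mu\|h\|_\Phi^2.\tag{3}$$

Let $T=[n]\setminus S$ have size at most $k$. Let $P_T$ be the projection onto the span of the columns $M_i$, $i\in T$. Then $M-P_T$ projects onto the vectors of $Z$ that vanish on $T$.

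Let $J(T)$ contain the indices $j$ for which $\phi_j$ does not vanish on $T$. Every $f$ in the range of $P_T$ has $\langle\phi_j,f\rangle=0$ outside $J(T)$. So (1) gives $\|f\|_\Phi\le\sqrt{\tau k}\|f\|$, and hence
$$\|P_Ty\|\le\sqrt{\tau k}\,\|y\|_*,\qquad\|P_THP_T\|\le\delta_k:=\tfrac dN+\tau k\mu.\tag{4}$$

Suppose $\delta_k<1$. Then $\Sigma_S=X^\top(M-P_T)X\succeq(1-\delta_k)\Sigma$. Since $X^\top R=0$, we have $\beta-\beta_S=\Sigma_S^{-1}X^\top P_TR$. Substituting $\Sigma_S^{-1}=\Sigma^{-1}+\Sigma^{-1}X^\top P_TX\Sigma_S^{-1}$ yields
$$\big|\langle e,\beta-\beta_S\rangle-z^\top P_TR\big|\le\frac{\delta_k}{1-\delta_k}\|P_Tz\|\|P_TR\|.\tag{5}$$
So the bound
$$U_k=\frac{\tau k\,\|z\|_*\|R\|_*}{1-\delta_k}$$
is valid on every dataset. We output $U_k=\infty$ if $\delta_k\ge1$.

**Claim 3.1.** In the Gaussian model, with very high probability,
$$\|R\|=\Theta(\sigma\sqrt N),\quad\|R\|_*=\tilde O(\sigma),\quad\|z\|_*=\tilde O(\|z\|/\sqrt N),\quad\mu=\tilde O(\sqrt d/N).$$

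*Proof.* The first bound holds because $\|R\|^2\sim\sigma^2\chi^2_{N-d}$.

The law of $(MX,M\epsilon)$ is invariant under orthogonal maps of $Z$. So $(z/\|z\|,R/\|R\|)$ is a uniformly random orthonormal pair in $Z$. A union bound over the polynomially many $g_j$ gives the next two bounds.

For a fixed unit vector $u\in Z$, the value $\langle u,Hu\rangle$ is distributed as $\sum_{i\le d}\xi_i^2/\sum_{i\le N}\xi_i^2$ for standard Gaussians $\xi_i$. This is $d/N\pm\tilde O(\sqrt d/N)$ with very high probability. Polarization and a union bound give the bound on $\mu$. ∎

Choose $k_{\rm threshold}=\tilde\Theta(N/\sqrt d)$ so that $\delta_k\le1/32$ on this event for all $k\le k_{\rm threshold}$.

### 3.3 Proof of Theorem 1.2

We observe $Y'=Y+o$, where $o$ is supported on a set $T$ of size $k$. By Claim 3.1 we can choose $\lambda=\tilde O(\sigma)$ with $\lambda\ge2\|R\|_*$. Let $(\hat\beta,\hat f)$ minimize
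$$\tfrac12\|M(Y'-Xb)-f\|^2+\lambda\|f\|_\Phi\qquad\text{over }b\in\mathbb R^d,\ f\in Z .$$

Put $h=\hat f-Mo$ and $J=J(T)$. Minimizing over $b$ shows that $\langle e,\hat\beta-\beta\rangle=-\langle z,h\rangle$, and that the first term equals $\frac12\|R-(M-H)h\|^2$. Compare with $f=Mo$, which lies in the range of $P_T$. By (1) and (2),
$$0\le\|h\|^2-\langle h,Hh\rangle\le2\langle R,h\rangle+2\lambda(\|h\|_J-\|h\|_{J^c})\le\lambda\big(3\|h\|_J-\|h\|_{J^c}\big).$$

Hence $\|h\|_\Phi\le4\|h\|_J\le4\sqrt{\tau k}\|h\|$. By (3), $\langle h,Hh\rangle\le16\delta_k\|h\|^2\le\frac12\|h\|^2$. The display now gives $\|h\|\le6\lambda\sqrt{\tau k}$. Therefore
$$|\langle z,h\rangle|\le24\lambda\tau k\|z\|_*=\tilde O(k/\sqrt N)\cdot\mathrm{se}.\qquad∎$$

### 3.4 Proof of Theorem 1.3

Claim 3.1 gives $U_k=\tilde O(k/\sqrt N)\cdot\mathrm{se}$.

For the lower bound we use a theorem of Youssef [You14, Corollary 1.2]. From any matrix $B$, one can select in polynomial time at least $\eta^2\|B\|_F^2/(9\|B\|^2)$ columns which, after normalization, have all singular values in $[1-\eta,1+\eta]$. Apply this to the nonzero columns of $M$ with $\eta=0.01$. We obtain a set $I$ of size $\Omega(N)$ and unit vectors $u_i=M_i/\|M_i\|$. Set
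$$a_i=\sqrt N\langle u_i,z\rangle/\|z\|,\qquad b_i=\sqrt N\langle u_i,R\rangle/\|R\| .$$
The algorithm picks a set $T$ of $k$ indices in $I$ with $a_i,b_i\in[1,2]$. It refits without them and outputs the resulting shift as $L_k$. If there is no such set, it outputs $0$. Either bound is valid.

Realize $(z/\|z\|,R/\|R\|)$ by orthonormalizing two independent standard Gaussians $\xi,\xi'$ in $Z$. With very high probability, $(a_i,b_i)=(\langle u_i,\xi\rangle,\langle u_i,\xi'\rangle)+o(1)$ for all $i\in I$.

Fix a nonzero Lipschitz function $\chi:\mathbb R^2\to[0,1]$ supported in $[1.1,1.9]^2$. The sum $\sum_{i\in I}\chi(\langle u_i,\xi\rangle,\langle u_i,\xi'\rangle)$ has mean $\Omega(N)$ and is $O(\sqrt N)$-Lipschitz in $(\xi,\xi')$. By Gaussian concentration, $\Omega(N)$ indices qualify, so $T$ exists.

The Gram matrix $G$ of $(u_i)_{i\in T}$ satisfies $\|G^{-1}-I\|\le0.03$. In units of $\|z\|\|R\|/N$, we therefore have
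$$z^\top P_TR=a_T^\top G^{-1}b_T\ge0.88k,\qquad\|P_Tz\|\|P_TR\|\le4.12k .$$
By (5), $L_k\ge k\|z\|\|R\|/(2N)=\Omega(k/\sqrt N)\cdot\mathrm{se}$. ∎

## 4 Local Frames for Graphs

Fix a graph with $m$ vertices and $n$ arbitrarily oriented edges. Its *cut space* consists of the gradients $\nabla u(x,y)=u(y)-u(x)$. Its *cycle space* consists of the flows with zero net outflow at every vertex. Both split over components, so we assume the graph is connected.

**Claim 4.1.** For any resistances, the cut space has an $O(\log^4m)$-local frame.

**Claim 4.2.** For resistances in $[1,\rho]$, the cycle space has an $O(\log^{10}(n\rho))$-local frame.

Both constructions run in polynomial time.

**Main challenge and proof strategy.** For cuts, we slice an orthogonal basis of harmonic functions by level. Flows have no such levels. We instead take the $\phi_j$ to be individual closed walks, which touch few edges, and build the $g_j$ from *averages* of these walks, which have small norm. This needs an exact Parseval identity for the averages, together with a second moment bound on the lengths of the walks.

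### 4.1 Eliminating Vertices

Given conductances $c_{xy}$, let $(Lu)(x)=\sum_yc_{xy}(u(x)-u(y))$. Fix a set $S$ of *terminals*. For $a\in S$, let $h_a$ equal $1$ at $a$, vanish on $S\setminus\{a\}$, and satisfy $Lh_a=0$ outside $S$. These functions are nonnegative and sum to $1$. For distinct terminals define
$$\gamma_{ab}=-(Lh_b)(a)=\sum_yc_{ay}h_b(y),\qquad\gamma_a=\sum_{b\ne a}\gamma_{ab}=(Lh_a)(a).$$
Since $\gamma_{ab}=-h_a^\top Lh_b$, it is symmetric. By connectivity, $\gamma_a>0$ when $|S|\ge2$.

Removing $v$ from $S$ changes these quantities to
$$h'_a=h_a+\frac{\gamma_{av}}{\gamma_v}h_v,\qquad\gamma'_{ab}=\gamma_{ab}+\gamma^\circ_{ab},\qquad\text{where }\gamma^\circ_{ab}=\frac{\gamma_{av}\gamma_{vb}}{\gamma_v}.\tag{6}$$
Indeed, $h'_a$ has the correct boundary values and $(Lh_a')(v)=0$.

We start with all vertices as terminals and remove them one at a time. Let $h_v^*$ be $h_v$ just before $v$ is removed; for the last vertex it is the constant $1$. By (6), $h_v\le h_v^*$ at all earlier times.

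**Lemma 4.3.** The order can be chosen so that $\sum_vh_v^*(x)\le\Lambda:=\log_2(m(m+1))$ for every $x$.

*Proof.* Let $\omega(x)$ be the product of $1+h_u^*(x)$ over the vertices $u$ already removed. Remove the $v\in S$ that minimizes $\sum_x\omega(x)h_v(x)$. The $h_v$ sum to $1$, so $\sum_x\omega(x)$ grows by a factor of at most $1+1/|S|$. Its final value is thus at most $m(m+1)$. Now use $1+h\ge2^h$ for $h\in[0,1]$. ∎

### 4.2 Proof of Claim 4.1

Take $c=r$, adding over parallel edges, so that $\|\nabla u\|^2=u^\top Lu$.

If $v$ is removed before $u$, then $Lh_u^*$ vanishes on the support of $h_v^*$. So the $m-1$ vectors $\nabla h_v^*/\sqrt{\gamma_v}$, omitting the last vertex, form an orthonormal basis of the cut space. Here $\gamma_v$ is taken at the time $v$ is removed.

Let $B=\lceil\log_2m\rceil$ and define
$$\chi_l(t)=\min(t,2^{1-l})-\min(t,2^{-l})\quad(1\le l\le B),\qquad\chi_{B+1}(t)=\min(t,2^{-B}).$$
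These functions sum to $t$ on $[0,1]$. Set $\psi_{v,l}=\nabla\chi_l(h_v^*)/\sqrt{\gamma_v}$. Each $\chi_l$ is nondecreasing, $1$-Lipschitz and zero at $0$, so
$$\gamma_v\|\psi_{v,l}\|^2\le\langle\nabla\chi_l(h_v^*),\nabla h_v^*\rangle=\chi_l(h_v^*)^\top Lh_v^*=\chi_l(1)\gamma_v .$$

For $l\le B$, the vector $\psi_{v,l}$ is nonzero on an edge $xy$ only if $\max(h_v^*(x),h_v^*(y))>2^{-l}$. Summing the geometric series,
$$\sum_{\psi_{v,l}(xy)\ne0}\|\psi_{v,l}\|^2\le2\sum_v\big(h_v^*(x)+h_v^*(y)\big)+m2^{-B}\le\Lambda_1:=4\Lambda+1.\tag{7}$$

Let $Kf=\sum_{v,l}\langle\psi_{v,l},f\rangle\psi_{v,l}$. Each basis vector is a sum of $B+1$ slices, so $K\succeq I/(B+1)$ on the cut space. Applying Cauchy–Schwarz on the support of each slice and then using (7) gives $K\preceq\Lambda_1I$.

Thus the pairs $(\sqrt{\Lambda_1}K^{-1}\psi_{v,l},\ \psi_{v,l}/\sqrt{\Lambda_1})$ form a frame. By (7), its loads are at most $\Lambda_1^2(B+1)^2$. ∎

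### 4.3 A Parseval Identity for Cycles

Subdivide each edge into three edges with a third of its resistance. This preserves the cycle space, its norm and its supports. After rescaling the resistances, we may therefore assume that the graph is simple. Let $Z$ be its cycle space. For lengths $\ell\ge0$, write $\ell(C)=\sum_i\ell_i|C(i)|$.

**Lemma 4.4.** Let the resistances lie in $[1,\rho]$. One can compute polynomially many weights $\nu_t>0$ and random vectors $C_t\in Z\cap\{-3,\dots,3\}^n$, each taking polynomially many values, such that:

1. $\sum_t\nu_t\langle\mathbb EC_t,\psi\rangle\,\mathbb EC_t=\psi$ for all $\psi\in Z$;
2. $\sum_t\nu_t\,\mathbb E[\ell(C_t)^2]\le\kappa\sum_i\ell_i^2/r_i$ for all $\ell\ge0$, where $\kappa=O(\log^4(m\rho))$.

*Proof.* Take $c=1/r$ and eliminate vertices as in Lemma 4.3.

**Flows between terminals.** For distinct terminals $a,b$, define
$$\Psi_{ab}(x,y)=c_{xy}\big(h_a(x)h_b(y)-h_a(y)h_b(x)\big).$$
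Its net outflow at $x$ is $h_b(x)Lh_a(x)-h_a(x)Lh_b(x)$. So it sends $\gamma_{ab}$ units from $a$ to $b$.

Put $\eta=m^{-3}$, $\tilde h_a=h_a+\eta(h_a+h_b)$ and $\tilde h_b=h_b+\eta(h_a+h_b)$. Define $\pi=\ln(\tilde h_b/\tilde h_a)$ wherever $h_a+h_b>0$. This includes both endpoints of every edge that carries flow.

Suppose $\Psi_{ab}(x,y)>0$. Let $\alpha=\tilde h_a(x)\tilde h_b(y)$ and $\alpha'=\tilde h_a(y)\tilde h_b(x)$. Then $c_{xy}(\alpha-\alpha')=(1+2\eta)\Psi_{ab}(x,y)$, so
$$\theta_{xy}:=\pi(y)-\pi(x)=\ln\frac{\alpha}{\alpha'}\ge1-\frac{\alpha'}{\alpha}\ge\frac{\Psi_{ab}(x,y)}{c_{xy}\alpha}>0.\tag{8}$$
Hence the flow is acyclic. If $\gamma_{ab}=0$, it vanishes. Otherwise it decomposes into at most $n$ directed simple paths. This gives a random path $p_{ab}$ with $\mathbb Ep_{ab}=\Psi_{ab}/\gamma_{ab}$. We take $p_{ba}=-p_{ab}$.

Along every such path, the $\theta_{xy}$ sum to $\Lambda_2:=\pi(b)-\pi(a)=2\ln(1+m^3)$. By Cauchy–Schwarz,
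$$\ell(p_{ab})^2\le\Lambda_2\sum_{xy\in p_{ab}}\ell_{xy}^2/\theta_{xy}.$$
Take expectations, and use (8) and $\alpha\le h_a(x)h_b(y)+3\eta$. We obtain
$$\gamma_{ab}\,\mathbb E[\ell(p_{ab})^2]\le\Lambda_2\sum_{xy}c_{xy}\ell_{xy}^2\big(h_a(x)h_b(y)+h_a(y)h_b(x)+3\eta\big).\tag{9}$$

**The closed walks.** When $v$ is removed, consider each unordered pair $\{a,b\}$ of other terminals with $\gamma_{ab},\gamma^\circ_{ab}>0$. Using independent paths from just before the removal, create
$$C=p_{av}+p_{vb}+p_{ba},\qquad\nu=\frac{\gamma_{ab}\gamma^\circ_{ab}}{\gamma_{ab}+\gamma^\circ_{ab}} .$$

**Proof of part 1.** Fix $\psi\in Z$. Let $u_{ab}=\langle\psi,\Psi_{ab}\rangle/\gamma_{ab}$, or $0$ if $\gamma_{ab}=0$. Define
$$\mathcal E=\sum_{\{a,b\}\subseteq S}\gamma_{ab}u_{ab}^2 .$$
Initially $\mathcal E=\|\psi\|^2$, and with one terminal left $\mathcal E=0$. We compute the decrease when $v$ is removed.

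We have $\sum_{a\ne v}\Psi_{av}=c\nabla h_v$, and $\langle\psi,c\nabla h_v\rangle=0$ because $\psi$ has no net outflow. So $\sum_a\gamma_{av}u_{av}=0$, which implies
$$\sum_a\gamma_{av}u_{av}^2=\sum_{\{a,b\}}\gamma^\circ_{ab}(u_{av}+u_{vb})^2 .$$
By (6) and bilinearity, $\Psi'_{ab}=\Psi_{ab}+\frac{\gamma_{vb}}{\gamma_v}\Psi_{av}+\frac{\gamma_{av}}{\gamma_v}\Psi_{vb}$. So $u'_{ab}$ is the mean of $u_{ab}$ and $u_{av}+u_{vb}$, with weights $\gamma_{ab}$ and $\gamma^\circ_{ab}$. The variance identity for two points gives
$$\mathcal E-\mathcal E'=\sum_{\{a,b\}}\nu\,(u_{av}+u_{vb}-u_{ab})^2=\sum_{\{a,b\}}\nu\,\langle\psi,\mathbb EC\rangle^2 .$$
Summing over removals gives $\sum_t\nu_t\langle\psi,\mathbb EC_t\rangle^2=\|\psi\|^2$. Part 1 follows by polarization.

**Proof of part 2.** Let $Q=\sum_i\ell_i^2/r_i$. The value $\ell(C)^2$ is at most three times the sum of the squared lengths of its three paths. We split these paths into three groups.

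*Paths with endpoint $v$.* The total weight on $p_{av}$ is at most $\sum_b\gamma^\circ_{ab}\le\gamma_{av}$. Sum (9) over $a$ and then over $v$. By Lemma 4.3, these paths contribute at most $\Lambda_2(2\Lambda+3)Q$.

*Paths $p_{ba}$ with $\gamma_{ab}<1/(m^4\rho)$.* Here $\nu\le\gamma_{ab}$, and Cauchy–Schwarz gives $\ell(p_{ba})^2\le m\rho Q$. There are at most $m^3$ triples, so these paths contribute at most $Q$.

*The remaining paths $p_{ba}$.* We have
$$\nu/\gamma_{ab}=1-\gamma_{ab}/\gamma'_{ab}\le\ln(\gamma'_{ab}/\gamma_{ab}).$$
For a fixed pair, $\gamma_{ab}$ never decreases and never exceeds $m$. So these ratios sum to at most $\ln(m^5\rho)$. Replace $h$ by $h^*$ in (9) and sum over pairs. These paths contribute at most $\ln(m^5\rho)\,\Lambda_2(\Lambda^2+3)Q$.

Adding the three bounds proves part 2. ∎

### 4.4 Proof of Claim 4.2

**Bounding the average load.** Fix a probability vector $w$ on the edges, with every $w_i\ge1/(2n)$. We first build a frame whose $w$-average load is small.

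Let $\Omega$ be the self-adjoint operator on $Z$ defined by $\langle\psi,\Omega\psi'\rangle=\sum_iw_i\psi_i\psi_i'$. Its spectrum lies in $[1/(2n\rho),1]$. Let $\Pi_s$ be its spectral projection onto $(1/(2s),1/s]$, for $s=1,2,4,\dots$. The first $B=O(\log(n\rho))$ of these projections sum to the identity.

For each $s$, apply Lemma 4.4 with the modified resistances $r+sw$. This gives $\nu_{s,t}$ and $C_{s,t}$, with a common $\kappa=O(\log^4(n\rho))$. We continue to write $\langle\cdot,\cdot\rangle$ for the original inner product, so the modified one is $\langle\cdot,(I+s\Omega)\cdot\rangle$.

Set $y_{s,t}=(I+s\Omega)\Pi_s\,\mathbb EC_{s,t}$. Applying part 1 to $\Pi_s\psi$ and summing over $s$ gives
$$\psi=\sum_{s,t}\nu_{s,t}\langle y_{s,t},\psi\rangle\,\mathbb EC_{s,t}.\tag{10}$$
For each value $C$ that $C_{s,t}$ takes, say with probability $q$, create the pair
$$g=\sqrt{B\kappa\,\nu_{s,t}\,q}\;y_{s,t},\qquad\phi=\sqrt{\frac{\nu_{s,t}\,q}{B\kappa}}\;C .$$
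Equation (10) is the first frame condition. For the second, note that $|\langle C,f\rangle|\le\ell(C)$ for $\ell_i=r_i|f_i|$, and apply part 2 at each of the $B$ scales.

On the range of $\Pi_s$ we have $\frac12I\preceq s\Omega\preceq I$. Therefore
$$\|y_{s,t}\|^2\le4\|\Pi_s\mathbb EC_{s,t}\|^2\le8s\sum_iw_i\big(\mathbb EC_{s,t}(i)\big)^2\le24s\,\mathbb E[w(C_{s,t})].$$
Since $C$ is integral, its support has $w$-measure at most $w(C)$. By Jensen's inequality and part 2 with $\ell=w$, the $w$-average load is at most
$$24B\kappa\sum_ss\sum_t\nu_{s,t}\,\mathbb E[w(C_{s,t})^2]\le24B\kappa^2\sum_s\sum_i\frac{sw_i^2}{r_i+sw_i}\le24B^2\kappa^2=:\tau_0 .$$

**Bounding the maximum load.** We use multiplicative weights. Start with $\omega_i=1$. In each round, build the frame above for
$$w_i=\frac{\omega_i}{2\sum_j\omega_j}+\frac1{2n}.$$
Its loads $\lambda_i$ are at most $2n\tau_0$. Multiply each $\omega_i$ by $1+\lambda_i/(2n\tau_0)$.

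The sum $\sum_i\omega_i$ grows by a factor of at most $1+1/n$ per round. After $t=\lceil n\ln n\rceil$ rounds, the average load $\bar\lambda_i$ of edge $i$ satisfies
$$2^{t\bar\lambda_i/(2n\tau_0)}\le\omega_i\le n\exp(t/n).$$
So $\bar\lambda_i\le6\tau_0=O(\log^{10}(n\rho))$. Averaging the $t$ frames proves the claim. ∎

## 5 Local Frames for All TU Matrices

### 5.1 Decomposition

A matroid is *regular* if it is the column matroid of a TU matrix. We use Seymour's decomposition [Sey80], in the tree form of Dinitz and Kortsarz [DK14].

**Theorem 5.1 ([Sey80, DK14]).** Given a regular matroid $\mathcal M$, one can construct in polynomial time a tree with a matroid at each node, such that:

1. Each node is graphic, cographic, or obtained from the ten-element matroid $R_{10}$ by deleting elements and adding parallel ones.
2. Non-adjacent nodes share no elements. Adjacent nodes share nothing, one non-loop element, or three elements that form a circuit in both.
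3. $\mathcal M$ is the corresponding 1-, 2- and 3-sum. That is, represent the nodes over $\mathbb F_2$ in independent spaces, identify the two copies of each shared element, and delete the shared elements.

We also use three standard facts [Sch86, Oxl11]:

- Such sums of regular matroids are regular.
- A TU representation is unique up to row operations and column signs, and can be computed from a binary representation in polynomial time.
- The kernel of a TU representation of a graphic or cographic matroid is, up to signs, the cycle space or cut space of a graph. This graph can be found in polynomial time.

Apply Theorem 5.1 to $A$, and let $Z=\ker A$. Keeping the shared elements gives a matroid $\mathcal M^+$. It is regular, being the same sum with parallel copies added. Let $(a_i)$ be a TU representation of $\mathcal M^+$, signed so that its original $n$ columns have kernel $Z$.

Choose a central node whose removal leaves branches with at most $n/2$ original elements each. Let $E_0$ be the set of original elements of this node. For each branch $s$, let $E_s$ be its set of original elements, let $F_s$ be the set it shares with the center, and let $V_s=\operatorname{span}\{a_t:t\in F_s\}$.

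The spans of the two sides of this tree edge meet exactly in $V_s$. This holds over $\mathbb F_2$ by construction, and it is a statement about ranks, so it holds over $\mathbb R$. Hence
$$\sum_{i\in E_s}\psi_ia_i\in V_s\qquad\text{for all }\psi\in Z .$$

### 5.2 Replacing a Branch by Three Resistors

For $b\in V_s$, define
$$Q_s(b)=\min\Big\{\sum_{i\in E_s}r_i\psi_i^2:\ \sum_{i\in E_s}\psi_ia_i=b\Big\},$$
with value $\infty$ if there is no solution.

**Claim 5.2.** One can compute a set $F_s'\subseteq F_s$, with resistances in $[r_{\min}/(2n),\,nr_{\max}]$, whose analogous function $Q'_s$ satisfies $Q_s/4\le Q_s'\le Q_s$.

*Proof.* By duality, $Q_s(b)=\sup_{u\in V_s}\big(2\langle u,b\rangle-\mathcal D(u)\big)$, where
$$\mathcal D(u)=\min_{y\perp V_s}\sum_{i\in E_s}\langle u+y,a_i\rangle^2/r_i .$$
The inner products in this proof are Euclidean. We first show that
$$\mathcal D(u)=\sum_{t\in F_s}c_t\langle u,a_t\rangle^2\quad\text{with all }c_t\ge0.\tag{11}$$
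This is immediate if $|F_s|\le1$, so suppose $|F_s|=3$.

Let the $l$ columns of a matrix $G$ be a basis of $\{(\langle y,a_i\rangle)_{i\in E_s}:y\perp V_s\}$, and let $v=(\langle u,a_i\rangle)_{i\in E_s}$. Then $\mathcal D(u)$ is the weighted squared distance from $v$ to the span of $G$, which is a ratio of Gram determinants. By Cauchy–Binet, it is a nonnegative combination of the squared minors $\det([G\ v]_J)^2$ with $|J|=l+1$. The coefficients do not depend on $u$.

Expanding along the last column writes such a minor as $\langle u,b_J\rangle$, where $b_J=\sum_{i\in J}\alpha_ia_i$ and $\alpha^\top G_J=0$. The latter equation says that $b_J\in V_s$. If $b_J\ne0$, then $G_J$ has rank $l$, so $\operatorname{span}\{a_i:i\in J\}\cap V_s$ is exactly the line through $b_J$.

This line contains some $a_t$ with $t\in F_s$. Otherwise the three elements of $F_s$ would be parallel non-loops in $\mathcal M^+/J$. They sum to zero over $\mathbb F_2$, which is impossible for three equal nonzero vectors. This proves (11). The $c_t$ can be read off from $\mathcal D$ by linear algebra.

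Let $F_s'=\{t:c_t>0\}$. For $t\in F'_s$ we have $Q_s(a_t)\le1/c_t$, so $a_t$ is spanned by the columns in $E_s$. Every representation of $a_t$ has $\ell_1$ norm at least $1$. By total unimodularity, some representation has coefficients in $\{0,\pm1\}$. Hence
$$r_{\min}/n\le Q_s(a_t)\le nr_{\max}.$$
It follows that $c_t\le n/r_{\min}$, and by duality that $\langle u,a_t\rangle^2\le nr_{\max}\mathcal D(u)$.

Give $t$ the resistance $(c_t+1/(nr_{\max}))^{-1}$. The resulting dual form lies between $\mathcal D$ and $4\mathcal D$, which proves the claim. ∎

### 5.3 Proof of Theorem 1.4

Let $Z_s$ consist of the vectors of $Z$ supported on $E_s$. Let $Z_0$ be the orthogonal complement of $\bigoplus_sZ_s$ in $Z$. A vector of $Z$ lies in $Z_0$ exactly when its restriction to each $E_s$ attains the minimum defining $Q_s$.

Let $Z'$ be the kernel of the columns in $E_0\cup\bigcup_sF_s'$. Use the original resistances on $E_0$, and those of Claim 5.2 elsewhere. These columns represent a restriction of the central node.

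If that node is graphic or cographic, Claims 4.1 and 4.2 give a $\tau'$-local frame for $Z'$ with $\tau'=O(\log^{10}(n\rho))$. In the remaining case, the kernel of each parallel class is the cycle space of a two-vertex graph. The orthogonal complement of these kernels in $Z'$ has dimension at most $10$, and any orthonormal basis of it is a $10$-local frame. So the same bound holds.

Define $\Theta:Z'\to Z_0$ as follows. Keep the coordinates in $E_0$, and replace those in $F_s'$ by the minimum-norm vector on $E_s$ with the same image in $V_s$. Define $\Theta':Z_0\to Z'$ by the reverse replacement. Both maps are linear, and $\Theta\Theta'=I$. Claim 5.2 gives $\|\Theta\|\le2$ and $\|\Theta'\|\le1$.

Moreover, $\Theta\phi$ vanishes on $E_s$ whenever $\phi$ vanishes on the at most three elements of $F_s'$. Transfer therefore gives a $12\tau'$-local frame for $Z_0$.

Each $Z_s$ is the kernel of a TU matrix with at most $n/2$ columns, and it carries the original resistances. Recurse on these spaces and take the union of all the frames. The sets $E_s$ are disjoint, so the recursion takes polynomial time, and each coordinate takes part in at most $1+\log_2n$ calls. Its total load is $O(\log^{11}(n\rho))$. ∎

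## Appendix A: Three One-Hot Encodings Are Hard to Audit

The following hypothesis is an instance of the conjectured $k$-to-$k^2$ gap for negative-spike sparse PCA. Low-degree evidence for this gap is given in [KKMR24, BDT24]. No other result in this paper uses it.

**Hypothesis.** Let $p=k^3$ and $N=\lceil k^{3/2}\rceil$. Let $w\in\mathbb R^p$ be uniformly random with $k$ nonzero entries, each $\pm1/\sqrt k$. No polynomial-time algorithm distinguishes, with probability $1-o(1)$, between $N$ samples from $\mathcal N(0,I)$ and $N$ samples from $\mathcal N(0,I-(1-1/k)ww^\top)$.

**Theorem A.1.** Under the hypothesis, there is a $c>0$ with the following property. Consider regressions with $d=1$ whose controls $W$ are three one-hot encoded features. No polynomial-time algorithm outputs an always valid upper bound $U_k$ such that, for every such $W$ and every $k\le N^{2/3}$,
$$U_k\le n^c\,(k/\sqrt N)\cdot\mathrm{se}$$
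with very high probability in the Gaussian model.

The obstacle is computational. Since $P_T$ has rank at most $k$, a union bound over $T$ and the calculation leading to (5) show that $\Delta_k(e)=\tilde O(k/\sqrt N)\cdot\mathrm{se}$ for every $W$ with $N\ge\mathrm{polylog}(n)$.

*Proof.* Let $G\in\mathbb R^{N\times p}$ be the sample matrix. For each ordered pair of distinct columns $a,b$ and each sign, we build one regression with $e=1$.

Set $x=G_a$ and $y=\pm G_b$. For every other column $i$, round $p^2G_i$ to the nearest integer vector $A_i$ with entries in $[-p^3,p^3]$. With very high probability, the range restriction has no effect. Let $B=p^{10}$.

**The controls.** We encode $A$ in the spirit of [DO06]. A vector lies in $Z=\ker W^\top$ exactly when it sums to zero on each category.

- For each $l\in[N]$, arrange $2B$ samples in a cycle. Make each consecutive pair a category, alternating between the first and second features. This forces their values to alternate between $\psi_l$ and $-\psi_l$, for some number $\psi_l$.
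- For each column $i$, add two samples that form a category of both features. Call their values $\pm o_i$.
- For each column $i$, create a category of the third feature. It contains the sample of value $-o_i$ and, for every $l$, $|A_{li}|$ unused samples of value $\operatorname{sign}(A_{li})\psi_l$. This forces $o_i=\langle A_i,\psi\rangle$.
- Put all remaining samples in one last category of the third feature. Its constraint is redundant, since all values sum to zero.

Thus $n=\mathrm{poly}(k)$, and $Z$ is the image of a linear map $\iota$ on $\mathbb R^N$. We have $\iota^\top\iota=2BK$, where $K=I+AA^\top/B$ is within $p^{-2}$ of $I$ in operator norm.

**The data.** Let $X$ and $Y$ be the images of $x$ and $y$ under the isometry $\iota K^{-1/2}/\sqrt{2B}$, plus independent standard Gaussians in $Z^\perp$. The fit $\beta$ is the regression coefficient of $y$ on $x$. Removing a sample of value $o_i$ adds the control $K^{-1/2}A_i$ to that regression.

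**Null case.** Here $X$ and $Y$ are independent standard Gaussians, independent of $W$. So the Gaussian model holds, with $\mathrm{se}=O(N^{-1/2})$. For small enough $c$, the auditor outputs $U_k=O(n^ck/N)=o(1)$ on all of the at most $2p^2$ regressions, with very high probability.

**Spiked case.** Take $a,b$ in the support of $w$, and let $T$ be the rest of the support. The entries of $x$ and $y$ have correlation $O(1/k)$, so $\beta=o(1)$ with probability $1-o(1)$.

The precision matrix of a sample is $I+(k-1)ww^\top$. So the population coefficient of $y$ on $x$, controlling for $G_T$, has absolute value $(1-1/k)/(2-1/k)$. Since $N\gg k$, the empirical coefficient has absolute value $1/2+o(1)$ with probability $1-o(1)$.

With probability $1-o(1)$, the smallest singular value of $G_T$ is at least $1$, and $\|p^{-2}K^{-1/2}A_T-G_T\|=o(1)$. Controlling for $K^{-1/2}A_T$ instead therefore changes the coefficient by $o(1)$. For one of the two signs, this gives $U_k\ge\Delta_k(e)\ge1/3$.

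Checking whether some $U_k$ is at least $1/3$ distinguishes the two cases, contradicting the hypothesis. ∎
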